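# Exact Validation from One Permutation of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the out-sample error of an empirical error minimizer can be validated exactly from its own training set. One random permutation and a logarithmic number of refits give a statistic that is exactly uniform, for every hypothesis set, penalty and data distribution. The only price is a small randomization of the training set size. The resulting confidence bound has exact coverage and is tight on every problem. At level $\delta$, it overstates the realized generalization error by at most a factor $c$ with probability at least $\delta^{1/c}$, up to a term of order $n^{-1/2}$ that involves no complexity measure. We prove that $\delta^{1/c}$ is the asymptotic minimax value over all validation methods, and that the randomization is necessary. A second bound needs no randomization of the size. It is valid at every sample size, and tight up to a factor of order $\ln\ln n$ at most sample sizes.

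## 1 Introduction

How much does a training set reveal about the out-sample error of the hypothesis that was fitted to it? Let

$$z_i=(\mathbf x_i,y_i),\qquad i=1,\dots,n,$$

be *iid* examples from an unknown distribution $P$, and let $\ell(h,z)\in\{0,1\}$ indicate that the hypothesis $h\in\mathcal H$ errs on $z$. A learning rule $\mathcal A$ receives a training set $D$ and returns $g=\mathcal A(D)$. Its in-sample and out-sample errors are

$$e_{\rm in}=\frac1{|D|}\sum_{z\in D}\ell(g,z),\qquad e_{\rm out}=e_{\rm out}(g)=\mathbb E_{z\sim P}[\ell(g,z)].$$

The quantity to be estimated is the *generalization error*

$$e_{\rm gen}=e_{\rm out}-e_{\rm in}.$$

Magdon-Ismail and Mertsalov (2011) sought an estimate of $e_{\rm gen}$ that is specific to the rule and the data, accounts for regularization, and needs only a few runs of the learner. They proposed to rerun the learner on permuted labels, and they proved an upper bound for empirical error minimization. Permuting the labels erases the relation between inputs and outputs, however. An easy problem and a hard one receive the same estimate whenever their inputs and label counts agree, so no matching lower bound can hold.

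We keep the single permutation and the few reruns, but we permute the *order* of the examples. Suppose that error minimization on a large data set returns $g$ with $e_{\rm in}=11\%$. Keep all the examples on which $g$ errs. Delete the others one at a time, in random order, until the learner no longer returns $g$. We will show that the number of deletions survived behaves like a geometric random variable with mean about $(1-e_{\rm in})/e_{\rm gen}$, whatever $\mathcal H$ and $P$ may be. If $g$ is overturned by the 20th deletion, we estimate $e_{\rm out}$ at about 14%, and at most about 24% with 95% confidence. If $g$ survives a thousand deletions, it has hardly overfit.

### 1.1 Our Results.

Our results hold for every *conservative* rule, meaning a rule that keeps its hypothesis when it is given a further example that the hypothesis gets right. Empirical error minimization is conservative over any hypothesis set, with any fixed penalty and any fixed order for breaking ties. We make no assumption on capacity, stability, noise or class balance.

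Train on $N$ of the $n$ examples, where $N$ is uniform on $\{n-m,\dots,n\}$. The other examples are never read. From $\lceil\log_2(m+1)\rceil$ refits we compute a number $\widehat e_\delta$, for all $\delta\in(0,1)$ at once.

*Exactness (Theorem 2).* Unless $e_{\rm out}=0$,

$$\mathbb P[\,e_{\rm out}>\widehat e_\delta\mid g\,]=\delta .$$

*Tightness (Theorem 3).* For every $c\ge1$,

$$\mathbb P\big[\,\widehat e_\delta\le e_{\rm in}+c\,(e_{\rm gen}^++r)\mid g\,\big]\ge\delta^{1/c},\qquad r=2\sqrt{\frac{e_{\rm in}}N}+\frac1{n-N+1},\tag{1}$$

where $x^+=\max(x,0)$. For $m\approx\sqrt n$, the term $r$ is of order $n^{-1/2}$ in probability. The comparison in (1) is with the *realized* generalization error. So, up to the factor $c$ and the term $r$, the bound competes with every valid generalization bound on every problem.

*Optimality (Theorem 5).* Consider all valid procedures that withhold at most $m$ examples, including those that use them as a test set. Replace $r$ in (1) by a tolerance $\kappa$. The best probability that can be guaranteed has three limiting values.

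| Tolerance | Minimax probability | Attained by |
|---|---|---|
| $\kappa\ll 1/(m+1)$ | $\delta$ | a coin toss |
| $1/m+1/\sqrt n\ll\kappa\ll1/\sqrt m$ | $\delta^{1/c}$ | $\widehat e_\delta$ |
| $\kappa\gg1/\sqrt m$ | $1$ | a test set |

*Training on all the data (Theorem 4).* With $N=n$, the same deletions give a bound that is valid for every $n$. It is tight up to a factor of order $\ln\ln n$ for most $n$ in every range $[n_0,2n_0)$. The first row of the table, with $m=0$, shows that no bound is tight to a constant factor at every sample size.

**Note to Practitioners.** With a million examples and $m=1000$, the method withholds at most 0.1% of the data and uses ten refits. It determines $e_{\rm gen}$ only to within a random factor. At $\delta=0.05$, for example, (1) gives the factor $4.4$ with probability at least one half. When $e_{\rm gen}$ is much larger than $m^{-1/2}$, testing on the withheld examples is more accurate. The learner must also be conservative, which greedy and gradient heuristics generally are not.

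**Paper Outline.** After the related work, Section 2 defines the estimate and finds its exact law. Section 3 proves tightness, and Section 4 proves optimality.

### 1.2 Related Work

Four lines of work bear on our results.

(i) *Bounds.* The VC, Rademacher and permutation complexities bound $e_{\rm gen}$ from above (Vapnik and Chervonenkis, 1971; Bartlett and Mendelson, 2002; Magdon-Ismail and Mertsalov, 2011), as do localized complexities (Bartlett *et al.*, 2005). They do not guarantee closeness to the realized $e_{\rm gen}$. Gastpar *et al.* (2024) prove that uniformly tight bounds cannot exist for a range of overparameterized learners at a prescribed sample size. The first row of our table is a result of that kind. The second row shows that, for error minimization, the obstruction disappears once the sample size is slightly blurred.

(ii) *Resampling and refitting.* Guarantees for leave-one-out cross validation need a stability condition, even for error minimizers (Kearns and Ron, 1999). Cross validation can also track an average error rather than the error of $g$ (Bates *et al.*, 2024). Garg *et al.* (2021) obtain upper bounds by adding randomly labeled examples to the training set, and Wainwright (2025) does so in regression by refitting to symmetrized residuals. Feldman *et al.* (2026) study the general problem of estimating the probability of a data-dependent event.

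(iii) *Compression.* Conservative learners, and the idea that a hypothesis which survives many examples must be accurate, are familiar from on-line learning (Littlestone, 1989). The closest two-sided results are those of Campi and Garatti (2018, 2023), who estimate risk from the size of a compression set. Their lower bounds need a non-degeneracy condition, in effect that a distinguished subset of the examples carries the solution. Error minimization on noisy data has no such subset. In a close majority vote, for instance, no single example is needed, yet only a few can be spared. Our Lemmas 2 and 5 are relatives of their moment identities, and of identities for random convex hulls (Buchta, 2005; Baldin and Reiß, 2016).

(iv) *Selective inference.* We borrow the device of conditioning on the selected hypothesis and inverting a truncated distribution (Fithian *et al.*, 2014; Lee *et al.*, 2016). Andrews *et al.* (2024) apply it to the winner among finitely many candidates, exactly for Gaussian scores and asymptotically otherwise. Our contribution is to find a direction, the deletion of correct examples, along which such a truncation is exact for arbitrary $P$ and $\mathcal H$. We know of no earlier exact pivot, or optimally tight bound, for error minimization in this generality.

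## 2 The Deletion Estimate

A learning rule maps every finite sequence of examples, including the empty one, to a hypothesis. We assume that it ignores the order of the examples. Spaces are standard Borel and maps are measurable. We write $a(h)=1-e_{\rm out}(h)$ and use the convention $0^0=1$.

The rule is **conservative** if

$$\ell(\mathcal A(D),z)=0\quad\Longrightarrow\quad\mathcal A(D,z)=\mathcal A(D).$$

**Lemma 1.** *Let $\tilde\ell\ge0$ be a training loss that vanishes wherever $\ell$ does. Fix a penalty $\Omega$ and a total order on $\mathcal H$. If $\mathcal A(D)$ is always the first minimizer of $\Omega(h)+\sum_{z\in D}\tilde\ell(h,z)$, then $\mathcal A$ is conservative.*

*Proof.* Add an example on which $g=\mathcal A(D)$ is correct. The objective of $g$ is unchanged, and no other objective decreases. The new minimizers are therefore among the old ones and include $g$, so $g$ is still first. ∎

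From now on $\mathcal A$ is conservative. Take a training sequence $D$ of length $s$, let $g=\mathcal A(D)$, and let $J$ be the number of errors of $g$ on $D$. For $0\le k\le s-J$, form $D^{(k)}$ by deleting the last $k$ examples on which $g$ is correct. Define

$$K=\max\{k:\mathcal A(D^{(k)})=g\},\qquad T=s-K .$$

Thus $K$ is the number of deletions that $g$ survives, and $J\le T\le s$. Since $\mathcal A$ is conservative, $\mathcal A(D^{(k)})=g$ holds exactly when $k\le K$.

Fix $0\le m<n$. The procedure is as follows.

1. Permute the $n$ examples at random. Independently, draw $N$ uniformly from $\{n-m,\dots,n\}$.
2. Train on the first $N$ examples to obtain $g$ and $J$.
3. Find $T_0=\max(T,\,n-m)$ by binary search.

The last step takes at most $\lceil\log_2(m+1)\rceil$ refits. A randomly permuted *iid* sequence is again *iid*, so the permutation does not appear in the proofs.

### 2.1 The Law of the Training Set Size

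Write $\mathbb P_s$ for probability when the training sequence has fixed length $s$. The next lemma shows that the law of $(g,J,T)$ depends on $s$ only through an explicit factor.

**Lemma 2.** *For $0\le j\le t$ there is a finite measure $\nu_{j,t}$ on $\mathcal H$ such that, for every $s\ge t$,*

$$\mathbb P_s[\,g\in dh,\ J=j,\ T=t\,]=\binom sj\,a(h)^{s-t}\,\nu_{j,t}(dh).$$

*Proof.* Let $F_s$ be the set of sequences of length $s$ for which $T=t$ and the errors of $g$ are exactly at positions $1,\dots,j$.

Fix any set of $j$ positions. Moving these to the front, while keeping the others in order, preserves the product measure. If they are the error positions, it also preserves $g$, $J$ and $T$. Hence

$$\mathbb P_s[g\in dh,\ J=j,\ T=t]=\binom sj\,\mathbb P_s[g\in dh,\ F_s].$$

When the errors come first, $D^{(k)}$ is the prefix of length $s-k$. We claim that $(z_1,\dots,z_s)\in F_s$ if and only if

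$$(z_1,\dots,z_t)\in F_t\quad\text{and}\quad h=\mathcal A(z_1,\dots,z_t)\text{ is correct on }z_{t+1},\dots,z_s,$$

and that in this case $g=h$.

If the sequence is in $F_s$, its prefix of length $t$ yields $g$. Moreover, either $t=j$ or the prefix of length $t-1$ does not yield $g$. This gives the displayed conditions.

Conversely, suppose the conditions hold. By conservativeness, every prefix of length $t,\dots,s$ yields $h$. So $g=h$, its errors are at positions $1,\dots,j$, and $T=t$.

Now integrate over $z_{t+1},\dots,z_s$ to get $\mathbb P_s[g\in dh,\ F_s]=a(h)^{s-t}\,\mathbb P_t[g\in dh,\ F_t]$. The last factor is the required $\nu_{j,t}(dh)$. ∎

The measure $\nu_{j,t}$ is unknown, and it contains everything about the complexity of $\mathcal H$. It cancels when the sample size is random. For $\varepsilon\in[0,1]$, let $Q_\varepsilon$ be the distribution on $\{T_0,\dots,n\}$ with

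$$Q_\varepsilon(s)\ \propto\ \binom sJ(1-\varepsilon)^{s-T_0}.$$

**Theorem 1.** *Conditionally on $(g,J,T)$, the size $N$ has distribution $Q_{e_{\rm out}(g)}$.*

*Proof.* Put $t_0=\max(t,n-m)$. By Lemma 2, for $t_0\le s\le n$,

$$\mathbb P[g\in dh,\ J=j,\ T=t,\ N=s]=\binom sj a(h)^{s-t_0}\cdot\frac{a(h)^{t_0-t}\,\nu_{j,t}(dh)}{m+1}.$$

The second factor does not depend on $s$, and all other values of $s$ have probability zero. ∎

### 2.2 Estimating the Out-Sample Error

Theorem 1 reduces validation to inference in a known one-parameter family. Draw an independent $U$, uniform on $(0,1)$, and define

$$p(\varepsilon)=Q_\varepsilon(\{N,\dots,n\})-U\,Q_\varepsilon(N),\qquad \widehat e_\delta=\sup\{\varepsilon\in[0,1]:p(\varepsilon)>\delta\},$$

with $\sup\emptyset=0$. We call $\widehat e_\delta$ the **deletion estimate** at level $\delta$.

It is useful to express $p$ through the hazard rates of $Q_\varepsilon$. For $T_0\le s\le n$, these are

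$$\lambda_\varepsilon(s)=\Big(\sum_{i=0}^{n-s}\alpha_i(s)(1-\varepsilon)^i\Big)^{-1},\qquad \alpha_i(s)=\frac{\binom{s+i}J}{\binom sJ}=\prod_{u=s+1}^{s+i}\Big(1-\frac Ju\Big)^{-1}.\tag{2}$$

Then

$$p(\varepsilon)=\big(1-U\lambda_\varepsilon(N)\big)\prod_{s=T_0}^{N-1}\big(1-\lambda_\varepsilon(s)\big).\tag{3}$$

In particular, $p$ is continuous and nonincreasing on $[0,1]$.

**Theorem 2.** *For every conservative rule and every $P$, the variable $p(e_{\rm out})$ is uniform on $(0,1)$ and independent of $(g,J,T)$. Consequently,*

$$\mathbb P[e_{\rm out}>\widehat e_\delta\mid g]=\delta\ \text{ if }e_{\rm out}>0,\qquad \mathbb P[e_{\rm out}<\widehat e_\delta\mid g]=1-\delta\ \text{ if }e_{\rm out}<1 .$$

*Proof.* Condition on $(g,J,T)$ and write $Q=Q_{e_{\rm out}}$. Given $N=s$, the variable $p(e_{\rm out})$ is uniform on an interval of length $Q(s)$. These intervals partition $(0,1)$ up to endpoints, and by Theorem 1 each is selected with probability equal to its length. This proves the first claim.

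We now use that $p$ is continuous and nonincreasing. If $p(e_{\rm out})>\delta$, then $\widehat e_\delta\ge e_{\rm out}$, strictly unless $e_{\rm out}=1$. If $p(e_{\rm out})<\delta$, then $\widehat e_\delta\le e_{\rm out}$, strictly unless $e_{\rm out}=0$. ∎

So, for $0<e_{\rm out}<1$, the estimate $\widehat e_{1/2}$ is exactly median unbiased, and the interval $[\widehat e_{1-\delta/2},\,\widehat e_{\delta/2}]$ has coverage exactly $1-\delta$. Both statements hold conditionally on the hypothesis that was returned.

### 2.3 Extensions

**Multi-Class.** Nothing above refers to the number of labels or their proportions. Lemma 1 allows training with any nonnegative loss matrix that vanishes on the diagonal. The quantity validated is the misclassification rate.

**Model Selection.** Let $\mathcal H$ be a union of models, each with a penalty fixed in advance. Theorem 2 applies to the hypothesis that is finally selected, with no correction for the number of models.

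**Margins and Regression.** By Lemma 1, a support vector machine with a unique solution is conservative for the margin error $\ell=\mathbf 1[yh(\mathbf x)<1]$. Support vector regression with tube width $w$ is likewise conservative for $\ell=\mathbf 1[|h(\mathbf x)-y|>w]$. The penalty on the *summed* loss must be held fixed during the refits.

## 3 Tightly Bounding the Out-Sample Error

Exact coverage alone is a weak guarantee, since a bound that ignores the data can have it. We now show that $\widehat e_\delta-e_{\rm in}$ has the size of $e_{\rm gen}$.

### 3.1 Hazard Rates

The first lemma says that multiplying the hazard rate at $N$ by $c$ raises $p$ at least to the power $c$.

**Lemma 3.** *The rate $\lambda_\varepsilon(s)$ is nondecreasing in $s$. If $\varepsilon\le\varepsilon'$ and $1\le c\le\lambda_{\varepsilon'}(N)/\lambda_\varepsilon(N)$, then $p(\varepsilon')\le p(\varepsilon)^c$.*

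*Proof.* Fix $s<n$ and write $\alpha_i=\alpha_i(s)$. Passing from $s$ to $s+1$ multiplies the $i$th term of the sum in (2) by

$$\rho_i=\frac{1-J/(s+1)}{1-J/(s+i+1)}\quad(i<n-s),\qquad\rho_{n-s}=0 .$$

Since $1=\rho_0\ge\rho_1\ge\dots\ge0$, the first claim follows.

Put $x=1-\varepsilon$ and $y=1-\varepsilon'$, so that $x\ge y\ge0$. Then

$$\frac1{\lambda_\varepsilon(s+1)\lambda_{\varepsilon'}(s)}-\frac1{\lambda_\varepsilon(s)\lambda_{\varepsilon'}(s+1)}=\sum_{i>k}\alpha_i\alpha_k(\rho_i-\rho_k)(x^iy^k-x^ky^i)\le0 .$$

So $\lambda_{\varepsilon'}(s)/\lambda_\varepsilon(s)$ is nonincreasing in $s$, and it is therefore at least $c$ for all $s\le N$. Apply the inequality $1-cv\le(1-v)^c$, valid for $v\in[0,1]$, to each factor in (3). ∎

The second lemma identifies the hazard rate with the generalization error. Recall $r$ from (1).

**Lemma 4.** *For every $\varepsilon\in[0,1]$,*

$$\varepsilon-e_{\rm in}\ \le\ (1-e_{\rm in})\,\lambda_\varepsilon(N)\ \le\ (\varepsilon-e_{\rm in})^++r .$$

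*Proof.* The case $e_{\rm in}=1$ is trivial, so assume $e_{\rm in}<1$. For the lower bound we may assume $\varepsilon>e_{\rm in}$. Since $\alpha_i(N)\le(1-e_{\rm in})^{-i}$, summing a geometric series gives $1/\lambda_\varepsilon(N)\le(1-e_{\rm in})/(\varepsilon-e_{\rm in})$.

For the upper bound, take an integer $1\le w\le n-N+1$ and put

$$e'=\frac J{N+w-1},\qquad v=\frac{(\varepsilon-e')^+}{1-e'}\in[0,1].$$

For $i<w$ we have $\alpha_i(N)\ge(1-e')^{-i}$. Using $(1-v)^w\le1/(1+wv)$,

$$\frac1{\lambda_\varepsilon(N)}\ge\sum_{i<w}(1-v)^i\ge\frac w{1+wv}.$$

Thus $\lambda_\varepsilon(N)\le v+1/w$. Since $0\le e_{\rm in}-e'\le e_{\rm in}(w-1)/N$, we obtain

$$(1-e_{\rm in})\lambda_\varepsilon(N)\le(\varepsilon-e_{\rm in})^++\frac{e_{\rm in}(w-1)}N+\frac1w .$$

Choose $w=\min\{n-N+1,\ \lceil\sqrt{N/e_{\rm in}}\,\rceil\}$, where the second entry is infinite if $e_{\rm in}=0$. The last two terms then sum to at most $r$. ∎

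### 3.2 Tightness of the Deletion Estimate

Write $\widehat e_{\rm gen}=\widehat e_\delta-e_{\rm in}$.

**Theorem 3.** *For every conservative rule, every $P$, every $\delta\in(0,1)$ and every $c\ge1$,*

$$\mathbb P\big[\widehat e_{\rm gen}\le c\,(e_{\rm gen}^++r)\mid g\big]\ge\delta^{1/c},\qquad \mathbb P\big[e_{\rm gen}\le c\,(\widehat e_{\rm gen}^{\,+}+r)\mid g\big]\ge1-\delta^{c}.$$

*Proof.* Suppose that $p(e_{\rm out})\le\delta^{1/c}$. By Theorem 2, this event has conditional probability $\delta^{1/c}$. Let $\varepsilon'=e_{\rm in}+c(e_{\rm gen}^++r)$, which exceeds $e_{\rm out}$. If $\varepsilon'\ge1$, then $\widehat e_\delta\le\varepsilon'$ trivially. Otherwise Lemma 4 gives $\lambda_{\varepsilon'}(N)\ge c\,\lambda_{e_{\rm out}}(N)$. Lemma 3 then gives $p(\varepsilon')\le p(e_{\rm out})^c\le\delta$, so again $\widehat e_\delta\le\varepsilon'$.

For the second claim, suppose that $e_{\rm gen}>c(\widehat e_{\rm gen}^{\,+}+r)$. Then $\widehat e_\delta<e_{\rm out}\le1$, so $p(\widehat e_\delta)\le\delta$ by continuity. Lemma 4 gives $\lambda_{e_{\rm out}}(N)\ge c\,\lambda_{\widehat e_\delta}(N)$, and Lemma 3 gives $p(e_{\rm out})\le\delta^c$. This last event has conditional probability $\delta^c$. ∎

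**Remarks.** The probability $\delta^{1/c}$ is at least $1-\ln(1/\delta)/c$, so it tends to one as $c$ grows.

Let $B$ be any other bound on $e_{\rm out}$ that fails with probability at most $\delta'$, such as the permutation complexity bound. Theorem 3 gives

$$\widehat e_\delta-e_{\rm in}\le c\,\big((B-e_{\rm in})^++r\big)$$

with probability at least $\delta^{1/c}-\delta'$. The deletion estimate does this without knowing which property of the problem makes $B$ small.

### 3.3 Training on All the Data

Now train on all $n$ examples, and find $K$ with at most $\lceil\log_2(n+1)\rceil$ refits.

**Lemma 5.** *For $1\le k\le n$, let $\beta_k=\binom{n-k}J\big/\binom nJ$. Then*

$$\mathbb E_n\big[\beta_k\,a(g)^{-k};\ K\ge k\big]\le1 .$$

*Proof.* The event $K\ge k$ is the event $T\le n-k$. For $j\le t\le n-k$, apply Lemma 2 with $s=n$ and with $s=n-k$ to get

$$\frac{\binom{n-k}j}{\binom nj}\,\mathbb P_n[g\in dh,J=j,T=t]=a(h)^k\,\mathbb P_{n-k}[g\in dh,J=j,T=t].$$

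In particular, $a(g)>0$ almost surely when $K\ge k$. Divide by $a(h)^k$, integrate over $\{a>0\}$, and sum over $j$ and $t$. ∎

For $\delta\le1/e$, put $\Lambda=\ln\big(\log_2(2n)/\delta\big)\ge1$. Let $\bar e$ be the smallest of $1$ and the numbers

$$\frac J{n-k+1}+(1-e_{\rm in})\frac\Lambda k,\qquad k\in\{1,2,4,\dots\},\quad k\le K .$$

**Theorem 4.** *For every conservative rule and every $P$:*

*(a) For every $n$, $\ \mathbb P_n[e_{\rm out}>\bar e\,]\le\delta$.*

*(b) For every $n_0\ge1$ and $\eta\in(0,1)$,*

$$\frac1{n_0}\sum_{n=n_0}^{2n_0-1}\mathbb P_n\left[\bar e-e_{\rm in}>\frac{7\Lambda}\eta\Big(e_{\rm gen}^++2\sqrt{\frac{e_{\rm in}}n}+\frac2n\Big)\right]\le\eta .$$

*Proof.* (a) There are at most $\log_2(2n)$ powers of two to consider. By Lemma 5, Markov's inequality and a union bound, with probability at least $1-\delta$ every such $k\le K$ satisfies

$$a(g)^k\ge e^{-\Lambda}\beta_k=e^{-\Lambda}\prod_{s=n-k+1}^n\Big(1-\frac Js\Big)\ge e^{-\Lambda}\Big(1-\frac J{n-k+1}\Big)^k .$$

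Take $k$th roots, and use $e^{-\Lambda/k}\ge1-\Lambda/k$ and $J/(n-k+1)\ge e_{\rm in}$.

(b) We first show that, for every training set,

$$\bar e-e_{\rm in}\le2\Lambda\,\frac{1-e_{\rm in}}{K+1}+5\Lambda\sqrt{\frac{e_{\rm in}}n}.\tag{4}$$

If $K=0$, this follows from $\bar e=1$. If $K\ge1$ and $J=0$, use the largest power of two $k\le K$, which satisfies $2k\ge K+1$.

Otherwise, put $k_0=\frac12\sqrt{n/e_{\rm in}}\le n/2$, and use the largest power of two $k\le\min(K,k_0+1)$. Then

$$\frac1k\le\frac2{K+1}+4\sqrt{\frac{e_{\rm in}}n},\qquad \frac J{n-k+1}-e_{\rm in}=\frac{e_{\rm in}(k-1)}{n-k+1}\le\sqrt{\frac{e_{\rm in}}n},$$

and (4) follows.

For the analysis only, let the training size $N$ be uniform on $\{n_0,\dots,3n_0-1\}$, and apply Section 2 to this range. By (3) and the first claim of Lemma 3,

$$1-p(e_{\rm out})\le(K+1)\,\lambda_{e_{\rm out}}(N).$$

By Theorem 2, the left side is at least $\eta/2$ except with probability $\eta/2$. Outside this exception, Lemma 4 gives

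$$\frac{1-e_{\rm in}}{K+1}\le\frac2\eta\,(e_{\rm gen}^++r).$$

Condition on $N<2n_0$, an event of probability $\frac12$. The exception now has probability at most $\eta$, and $r\le2\sqrt{e_{\rm in}/N}+2/N$. Substituting in (4), at sample size $N$, proves the claim. ∎

**Remarks.** Lemma 5 can be averaged over permutations. Fix $k$, and let $\sigma$ be the fraction of a fixed number of random permutations for which $K\ge k$. The argument for (a) shows that, with probability at least $1-\delta$,

$$e_{\rm out}\le\frac J{n-k+1}+\frac1k\ln\frac1{\delta\sigma}.$$

This version costs one refit per permutation.

## 4 Optimality

Could some other method, perhaps with unlimited computation, improve on $\delta^{1/c}$? We answer this on a single learning problem, the *coordinate problem*. An example is a sequence $z\in\{0,1\}^{\mathbb N}$, the hypotheses are the positive integers, and $\ell(i,z)$ is the $i$th coordinate of $z$. The rule returns the smallest index with the fewest errors. This is classification by the best single binary feature, with the label always $0$.

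A *validation procedure with budget $m$* draws $N\in\{n-m,\dots,n\}$ from any distribution, independently of the data, and trains on the first $N$ examples. It then outputs a number $B$, which may be any randomized function of $N$ and *all* $n$ examples. The procedure is *valid* if $\mathbb P[e_{\rm out}>B]\le\delta$ for every $P$. For a tolerance $\kappa>0$, define

$$\mathcal V_n=\sup_{\text{valid procedures}}\ \inf_P\ \mathbb P\big[B\le e_{\rm in}+c\,(e_{\rm gen}^++\kappa)\big].$$

We say that $B$ is *tight* when the event in this display occurs.

**Theorem 5.** *Fix $\delta\in(0,1)$ and $c\ge1$, and let $m<n$ and $\kappa$ depend on $n$. As $n\to\infty$:*

*(a) if $(m+1)\kappa\to0$, then $\mathcal V_n\to\delta$;*

*(b) if $m\kappa\to\infty$, $n\kappa^2\to\infty$ and $m\kappa^2\to0$, then $\mathcal V_n\to\delta^{1/c}$;*

*(c) if $m\kappa^2\to\infty$, then $\mathcal V_n\to1$.*

*In case (b), the deletion estimate attains the limit, uniformly over all conservative rules and all distributions.*

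### 4.1 Proof of Theorem 5

**Attainment.** For (a), output $0$ with probability $\delta$ and $1$ otherwise.

For (c), withhold $m$ examples and output their test error plus $\sqrt{\ln(1/\delta)/(2m)}$. By Hoeffding's inequality this is valid, and it is at most $e_{\rm out}+\kappa$ with probability tending to one.

In (b), the hypotheses imply $m\to\infty$ and $m/n\to0$. Since $r\le2/\sqrt{n-m}+1/(n-N+1)$, we have $r\le\kappa$ with probability tending to one, uniformly in the rule and in $P$. Theorems 2 and 3 now apply.

**A prior on distributions.** For the upper bounds, draw independent rates $\varepsilon_i$ from priors $\pi_i$. Let $P$ have independent Bernoulli$(\varepsilon_i)$ coordinates. A valid procedure remains valid on average over this prior, and it suffices to bound the average probability that it is tight.

The pairs formed by $\varepsilon_i$ and the $i$th column of the data are independent across $i$. Condition on all the data, on $N$ and on the coins of the procedure. These determine $g$ and $B$. If $g=i$, and column $i$ has $j$ errors among the $n$ examples, then the conditional law of $e_{\rm out}=\varepsilon_i$ is proportional to

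$$\varepsilon^j(1-\varepsilon)^{n-j}\,\pi_i(d\varepsilon).\tag{5}$$

**Upper bound in (a).** Fix an integer $R$ and put $u_k=\kappa(3c)^k$ for $k=1,\dots,R$. Let every $\pi_i$ give $u_k$ a mass proportional to $(1-u_k)^{-n}$.

Almost surely some column has no errors, so $e_{\rm in}=0$. With probability at least $1-mu_R=1-o(1)$, the hypothesis $g$ is also correct on all the withheld examples. In that case, (5) is uniform on $\{u_1,\dots,u_R\}$.

A tight bound satisfies $B\le2c\,e_{\rm out}$, and at most one $k$ has $u_k\le B\le2cu_k$. Hence the probability of being tight is at most $\delta+1/R+o(1)$. Let $R\to\infty$.

**Upper bound in (b).** We construct a prior under which $e_{\rm gen}$, given everything observed, is nearly exponential.

*Step 1: the prior.* Put $L=(\sqrt m/\kappa)^{1/2}$. Then

$$L\to\infty,\qquad m/L^2\to0,\qquad L\kappa\to0,\qquad L^2/n\to0 .$$

Fix $\eta\in(0,\frac14)$, put $\theta=\eta^2/2$, and choose $R>1$ with $\theta(1-2\eta)\ln R\ge\ln(1/\eta)$. Let

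$$I=\Big[\frac\eta{2RL},\ \frac{2\ln(1/\eta)}L\Big].$$

This choice ensures that

$$\int_I b\,e^{-b\gamma}\,d\gamma\ge1-2\eta\qquad\text{for all }b\in[L/2,\,2RL].\tag{6}$$

Parametrize the rates as $\varepsilon=e^\gamma/(1+e^\gamma)=\frac12+\frac12\tanh(\gamma/2)$. Then

$$\varepsilon^j(1-\varepsilon)^{s-j}=2^{-s}\,e^{-(s/2-j)\gamma}\cosh(\gamma/2)^{-s}.\tag{7}$$

Let $f(\gamma)=\theta\sqrt{\pi n/2}\,\cosh(\gamma/2)^n$ and $M=\lceil\int_If\rceil$. For $i\le M$, give $\gamma_i$ the density $f/M$ on $I$, and put the remaining mass on $\varepsilon_i=1$. For $i>M$, let $\varepsilon_i=1$.

*Step 2: the winner.* Condition on $N=s$. Call $b=s/2-j$ the *score* of a column with $j$ training errors, so that $g$ has the largest score. By (7), the expected number of columns with a given score $b>0$ is

$$\mu(b)=\theta\cdot\sqrt{\frac{\pi n}2}\binom sj2^{-s}\cdot\int_Ie^{-b\gamma}\cosh(\gamma/2)^{n-s}\,d\gamma .$$

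The following estimates are uniform in $s\in\{n-m,\dots,n\}$. On $I$ we have $1\le\cosh(\gamma/2)^{n-s}\le e^{m\gamma^2/8}=1+o(1)$. By Stirling's formula, $\sqrt{\pi n/2}\binom sj2^{-s}$ is at most $1+o(1)$ for all $j$, and it equals $1+o(1)$ when $0<b\le RL=o(\sqrt n)$. Scores have unit spacing. Therefore, using (6) for the second line,

$$\sum_{b>RL}\mu(b)\le(1+o(1))\frac\theta{RL}\sum_{b>RL}e^{-b\eta/(2RL)}\le(1+o(1))\frac{2\theta}\eta=\eta+o(1),$$

$$\sum_{L\le b\le RL}\mu(b)\ge(1-o(1))\,\theta(1-2\eta)\ln R\ge\ln(1/\eta)-o(1).$$

The columns are independent. So, with probability at least $1-2\eta-o(1)$, the score $b$ of $g$ lies in $[L,RL]$.

Let $b'$ be $n/2$ minus the number of errors of $g$ on all $n$ examples. Condition on $P$ and on a training set with $b\in[L,RL]$. Then $b'-b$ has mean $O(m/L)=o(L)$ and variance at most $m/4=o(L^2)$. By Chebyshev's inequality, the observable event

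$$G=\{\,b\in[L,RL],\ \ b'\in[L/2,\,2RL]\,\}$$

has probability at least $1-2\eta-o(1)$.

*Step 3: the posterior.* On $G$, equations (5) and (7) show that the parameter $\gamma$ of $g$ has conditional density proportional to $e^{-b'\gamma}$ on $I$. By (6), this law is within total variation distance $2\eta$ of the exponential law with rate $b'$.

Put $W=4(B-\frac12)^+$. For large $n$, two implications hold on $G$.

First, $e_{\rm out}-\frac12\ge\gamma/(4(1+\eta))$. So $\gamma>(1+\eta)W$ implies $e_{\rm out}>B$.

Second, $e_{\rm in}\le\frac12$ and

$$e_{\rm gen}^++\kappa\le\frac\gamma4+\frac{RL}N+\kappa\le(1+\eta)\frac\gamma4,$$

because $RL/N+\kappa=o(1/L)$ while $\gamma\ge\eta/(2RL)$. So tightness implies $\gamma\ge W/(c(1+\eta))$.

Let $X=\mathbf 1_G\,e^{-(1+\eta)b'W}$ and $q=1/(c(1+\eta)^2)<1$. Validity and the first implication give $\mathbb E[X]\le\delta+2\eta$. The second implication and Jensen's inequality give

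$$\mathbb P[B\text{ is tight}]\le\mathbb E[X^q]+2\eta+\mathbb P[G^c]\le(\delta+2\eta)^q+4\eta+o(1).$$

Let $n\to\infty$ and then $\eta\to0$. ∎

### 4.2 Real-Valued Losses

The restriction to losses in $\{0,1\}$ cannot simply be dropped, even if the sample size is random.

**Proposition 1.** *There is a loss with values in $[0,1]$, and a minimizer of that loss with a fixed penalty and a fixed order, with the following property. For every distribution of $N\ge1$, and every valid bound $B$ computed from the training set, some $P$ has*

$$\mathbb P\big[e_{\rm gen}=0\ \text{ and }\ B\ge e_{\rm in}+\tfrac14\big]\ge\tfrac12-\delta .$$

*Proof.* Index the coordinates and the hypotheses by pairs $(k,i)$ of positive integers, in lexicographic order. Give $(k,i)$ the loss $\frac1{2k}+\frac12z_{k,i}$ and the penalty $\frac12\ln k$. Let the rate of coordinate $(k,i)$ be $0$ or $\frac12$, independently, with prior odds $2^{-k}:1$.

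Almost surely, every $k$ has a column of zeros. The function $N/k+\ln k$ has its unique minimum at $k=N$. So $g$ is a column of zeros with $k=N$, and its posterior odds are $1:1$. Given the training set, $e_{\rm gen}$ is thus equally likely to be $0$ or $\frac14$. Averaging over the prior,

$$\mathbb P\big[e_{\rm gen}=0,\ B<e_{\rm in}+\tfrac14\big]=\mathbb P\big[e_{\rm gen}=\tfrac14,\ B<e_{\rm in}+\tfrac14\big]\le\delta .\qquad∎$$

## 5 Discussion

For error minimization, the question in the introduction has a precise answer. Once its size is slightly randomized, a training set is worth one observation of an exponential variable whose rate is proportional to $e_{\rm gen}$. Theorems 2 and 3 extract this observation on every problem, using one permutation and a few refits. Theorem 5 shows that on some problems nothing more can be extracted. No complexity measure enters the bound, because the complexity of the hypothesis set cancels in Lemma 2.

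Several questions remain. We do not know whether the factor $\ln\ln n$ in Theorem 4 is needed for a bound that is valid at every sample size. Theorem 5 is a worst-case statement, and it would be useful to know on which problems averaging over permutations brings the factor $c$ close to one. Finally, we have not evaluated the method experimentally, and we have no guarantee for learners that are only approximately conservative.
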